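# Sharp estimators of the mean of a heavy-tailed random matrix: intrinsic freeness under two moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minsker showed that the mean of a sum of independent $d\times d$ matrices with two finite moments can be estimated with operator norm error of order $\sigma\sqrt{t+\log d}$ at confidence $1-e^{-t}$, where $\sigma^2$ is the matrix variance. We prove that, for a mean of bounded rank, error $(1+\varepsilon)\sigma+Cv\sqrt{t\log d}$ is attainable. The parameter $v$ is typically smaller than $\sigma$ by a factor $\sqrt d$, and the leading constant $1$ is optimal. For a general mean we obtain an oracle inequality. We also recover the leading eigenvector down to the Baik–Ben Arous–Péché threshold, with the overlap that is optimal for Gaussian noise. The summands may be sparse, heavy-tailed and differently distributed, and their entries may be dependent. For each fixed confidence level, the estimators run in polynomial time.

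## 1. Introduction

Consider independent real symmetric $d\times d$ random matrices $Y_1,\dots,Y_n$, $d\ge2$, with square integrable entries. We want to recover $M=\sum_j\mathbb EY_j$ in the operator norm, and to find its leading eigenvector. An i.i.d. sample is covered after division by $n$. A single matrix with independent entries is covered by taking one summand per entry.

Put $Z=\sum_jY_j-M$, and let $\sigma,v>0$ satisfy
$$
\|\mathbb EZ^2\|\le\sigma^2,\qquad \sup_{\|A\|_{\rm F}\le1}\mathbb E\langle A,Z\rangle^2\le v^2,\qquad \Big\|\sum_j(\mathbb EY_j)^2\Big\|\le v^2. \tag{1.1}
$$
The last condition says that the signal is spread over many summands. In the i.i.d. case it reads $\|M\|\le v\sqrt n$. In standard models, $v$ is of order $\sigma/\sqrt d$.

Minsker's estimator [20] has error $\sigma\sqrt{2(t+\log 2d)}$ with probability $1-e^{-t}$, when $\sigma^2$ bounds the uncentered second moment. It thus reproduces the matrix Bernstein inequality without assuming boundedness. When $v\ll\sigma$, that inequality has since been superseded by the theory of intrinsic freeness, which gives exact constants and phase transitions but requires Gaussian or suitably small summands.

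We show that this exact accuracy is available under two moments. If $M$ has rank $r$, our estimator satisfies
$$
\|\widehat M-M\|\le(1+\varepsilon)\sigma+C(r,\varepsilon)\,v\sqrt{t\log d}
$$
with probability $1-e^{-t}$. Neither the dimension nor the confidence level multiplies $\sigma$. If $M=\lambda uu^T$ with $\lambda$ of order $\sigma$, and $v^2t\log d\ll\sigma^2$, we find a unit vector with $\langle\widehat u,u\rangle^2\ge1-\sigma^2/\lambda^2-\varepsilon$. Both leading terms are optimal already for Gaussian noise.

### 1.1. Overview of the previous work

Minsker's construction extends Catoni's scalar estimator [11]. Later work replaced the strong variance by a weak one in the deviation term [12, 18]. It also removed the logarithm under further information, such as a kurtosis bound in covariance estimation [1] or approximate knowledge of the $L_2$ structure [8]. These results do not identify the optimal constant. For vectors in very high dimension, the leading constant $1$ was obtained by Lee and Valiant [16].

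The phase transition for spiked matrices is due to Baik, Ben Arous and Péché [3], and Paul [22] computed the overlap for Gaussian covariance matrices. Intrinsic freeness was developed by Bandeira, Boedihardjo and van Handel [4], extended to sums of small independent matrices in [10], and applied to outliers in [5]. For instance, [5] obtains the overlap $1-\sigma^2/\lambda^2$ for isotropic noise whose summands are bounded by $\sigma/\mathrm{polylog}(d)$. Without a tail condition, the leading eigenvector of the sum can be useless.

In sparse graphs this difficulty is overcome by self-avoiding or non-backtracking walks [19, 21, 15, 9, 23]. The closest result to ours is that of Ding, Hopkins and Steurer [14]. For a rank-one matrix plus independent entries of equal variance, they reach the threshold under two moments, with a positive correlation in expectation. They ask whether the correlation can be made quantitatively optimal, and Section 4.2 answers this question. These works count paths and rely on independent entries.

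We take from them the use of self-avoiding products and of color coding [2]. Our analysis replaces path counting by a deterministic operator model. Fock space models for matrix concentration are developed in [6], and Lemma 2.1 is a relative of the crossing estimates in [4]. The extraction step of Section 3.2 is reminiscent of the reweighting technique of [7].

### 1.2. Organization of the paper

Section 2 fixes notation. Section 3 states the results and proves the two main tools, and Section 4 gives examples. The estimators are constructed in Sections 5 and 6. The appendix contains a polynomial approximation and the running time analysis.

## 2. Preliminaries

### 2.1. Definitions and notation

We write $\|\cdot\|$ for the operator norm of a matrix and for the Euclidean norm of a vector or tensor. The singular values of $A$ are $s_1(A)\ge s_2(A)\ge\cdots$, and $\operatorname{vec}A$ is the column of its entries.

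Set $\mathcal S(B)=\mathbb E\,ZBZ$. A $d\times d$ matrix $A$ acts on $\mathbb C^q\otimes\mathbb C^d$ as $I_q\otimes A$, so $\mathcal S$ also applies to block matrices. It preserves the semidefinite order, and for $w\in\mathbb C^d$,
$$
\|\mathcal S(B^*B)\|\le\|B\|^2\|\mathcal S(I)\|,\qquad\|\mathcal S(ww^*)\|\le v^2\|w\|^2. \tag{2.1}
$$

A *$\pi$-subsample* keeps each index independently with probability $\pi$. It multiplies the retained matrices by $1/\pi$ and replaces the others by zero.

Estimators are randomized. Time counts arithmetic operations, with eigendecompositions and Gaussian sampling at polynomial cost. Always $t\ge1$. Replacing $t$ by a constant multiple changes only the constants in our statements, and we use this silently in union bounds.

### 2.2. Tools from linear algebra and probability

**Fact 2.1** (matrix Hoeffding inequality [24]). *Let $A_j$ be fixed symmetric matrices, and let $\epsilon_j\in[-1,1]$ be independent and centered. Then*
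$$
\Pr\Big(\Big\|\sum_j\epsilon_jA_j\Big\|\ge s\Big)\le2d\exp\Big(-\frac{s^2}{8\|\sum_jA_j^2\|}\Big).
$$

**Fact 2.2** (Krein's completion theorem; see [13]). *Let $A$ be symmetric and let $W$ be a subspace. There is a symmetric $S$ with range in $W$ such that $\|A-S\|=\|AP_{W^\perp}\|$.*

**Lemma 2.1.** *Suppose matrices $B_s$ satisfy $\|\sum_sc_sB_s\|_{\rm F}\le\omega\|c\|$ for all complex $c$. Then, for all vectors $f_s$,*
$$
\Big|\sum_{s,s'}\langle B_sf_{s'},B_{s'}f_s\rangle\Big|\le\omega^2\sum_s\|f_s\|^2.
$$
*The coordinates of $f_s$ may lie in a Hilbert space.*

*Proof.* Expanding in an orthonormal basis reduces the claim to scalar coordinates. Put $\Theta_{abc}=\sum_s\overline{B_s(a,b)}f_s(c)$. The sum in question equals $\sum_{a,b,c}\Theta_{abc}\overline{\Theta_{acb}}$, so its modulus is at most $\|\Theta\|^2$. Now apply the hypothesis for each fixed $c$. ∎

## 3. Main results

The analysis in [20] uses Lieb's concavity theorem, which gives the same bound whether or not the summands commute. We work with multilinear statistics, whose second moments detect noncommutativity.

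Let $x$ be a symmetric matrix of commuting indeterminates. Define a linear functional on polynomials in $x$ by $\mathcal L1=1$ and
$$
\mathcal L(x_{a_1b_1}\cdots x_{a_kb_k})=\sum_{j_1,\dots,j_k\ \text{distinct}}(Y_{j_1})_{a_1b_1}\cdots(Y_{j_k})_{a_kb_k}.
$$
It acts entrywise on arrays. For example, $\mathcal L(x^k)$ is the sum of $Y_{j_1}\cdots Y_{j_k}$ over distinct indices.

We will apply $\mathcal L$ to tensor powers of $p(x)w$, where $p$ is a spectral filter and $w$ is random. This produces a short list of approximate eigenvectors. A small held-out part of the data then selects among them.

**Theorem 3.1.** *For every $r\ge1$ and $\varepsilon\in(0,1)$ there is $C=C(r,\varepsilon)$ with the following property. Given $t$, numbers $\sigma,v$ satisfying (1.1), and $b\ge s_{r+1}(M)$, one can compute in time $n^2d^{Ct}$ an estimator such that*
$$
\|\widehat M-M\|\le(1+\varepsilon)(b+\sigma)+Cv\sqrt{t\log d}
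$$
*with probability at least $1-e^{-t}$.*

For eigenvectors we give a finer result, which uses the whole covariance structure. Write
$$
M=M_\circ+U\Lambda U^T,
$$
where $U=(u_1,\dots,u_r)$ has orthonormal columns, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ and $M_\circ U=0$. For complex $z$ with $|z|>\|M_\circ\|$, put
$$
G_z=(z-M_\circ)^{-1},\qquad\mathcal T_z(Q)=\mathcal S(G_z^*QG_z),\qquad Q_z=\sum_{i\ge0}\mathcal T_z^i(I).
$$

**Assumption 1.** For some $K\ge2$ and $\varrho>0$, the numbers $r$, $\|M\|$ and $\|\mathcal S(I)\|$ are at most $K$, $\|M_\circ\|\le\varrho-1/K$, and $\|Q_z\|\le K$ whenever $|z|\ge\varrho$.

When $M_\circ=0$, the series $Q_z$ converges exactly when $|z|^2$ exceeds the spectral radius of $\mathcal S$. For sparse graphs this is the Kesten–Stigum condition.

**Theorem 3.2.** *Let Assumption 1 hold. Suppose that $\lambda_1\ge\varrho+1/K$ and that all other eigenvalues of $M$ are at most $\lambda_1-1/K$. For $\varepsilon\in(0,1)$ there are $c_0,C>0$, depending only on $K,\varepsilon$, such that the following holds if $v^2t\log d\le c_0$. Knowing only $K,\varepsilon,t$, one can compute in time $nd^{Ct}$ a unit vector with*
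$$
\langle\widehat u,u_1\rangle^2\ge\frac1{\langle u_1,Q_{\lambda_1}u_1\rangle}-\varepsilon
$$
*with probability at least $1-e^{-t}$.*

A series of the same form describes the overlap for sparsely sampled bounded matrices in [9].

**Corollary 3.1.** *Suppose $\|M\|\le K\sigma$ and $v^2t\log d\le c_0(K,\varepsilon)\sigma^2$. Let $M$ have an eigenvalue $\lambda>b$ with unit eigenvector $u$, and let all other eigenvalues lie in $[-b,b]$. Then, with probability at least $1-e^{-t}$,*
$$
\sin^2\angle(\widehat u,u)\le\frac{\sigma^2}{(\lambda-b)^2}+\varepsilon.
$$

*Proof.* Scale to $\sigma=1$. The claim is trivial unless $\lambda-b>1+\varepsilon/2$. In that case apply Theorem 3.2 with $r=1$, $\varrho=b+1+\varepsilon/4$ and a larger $K$, using $\|\mathcal T_z^i(I)\|\le(|z|-b)^{-2i}$. ∎

**Remark 1.** The constants are very large, so the estimators are not practical. The running time is polynomial only for fixed $r,\varepsilon,t$. For means whose singular values decay slowly, the bound of [20] can be better than Theorem 3.1.

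### 3.1. Bounds for the second moment

Put $X=x-M$. Given a Hilbertian seminorm $[\,\cdot\,]$ on scalar polynomials, extend it to vectors by $[f]^2=\sum_a[f_a]^2$. Write $[f]_Q=[Q^{1/2}f]$ for $Q\succeq0$. The quantity $[f]_Q^2$ is additive and monotone in $Q$.

**Lemma 3.1.** *Let $J\ge\log2d$ be an integer, let $\delta,\pi\in(0,1]$, and form $\mathcal L$ from a $\pi$-subsample. With probability at least $1-e^{-J}$, and always if $\pi=1$, the following holds conditionally on the retained indices. There is a Hilbertian seminorm with $[1]=1$ such that*
$$
\mathbb E\|\mathcal Lf\|^2\le[f]^2 \tag{3.1}
$$
*for all $f$, and*
$$
[BXg]\le\frac1\pi\Big((1+\delta)[g]_{\mathcal S(B^*B)}+\frac{10v\sqrt{qJ}}\delta\|B\|\,[g]\Big) \tag{3.2}
$$
*for every constant matrix $B$ and every $\mathbb C^q\otimes\mathbb C^d$-valued polynomial $g$ of degree less than $J$.*

*Proof.* Sums over $j$ run over the retained indices. Put $M_j=\mathbb EY_j$. By Fact 2.1, with the stated probability,
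$$
\Big\|\sum_jM_j-\pi M\Big\|\le4v\sqrt J. \tag{3.3}
$$
Expand $Y_j-M_j=\sum_\nu\zeta_{j\nu}A_{j\nu}$, where $(\zeta_{j\nu})_\nu$ is an orthonormal basis for the span of its entries in $L_2$. By (1.1) and duality, $\|\sum c_{j\nu}A_{j\nu}\|_{\rm F}\le v\|c\|$.

*The model.* Attach to each $j$ a Hilbert space with orthonormal basis $e_0,e_*,(e_\nu)$. Let $\mathcal K$ be the tensor product of these spaces, and let $\Omega=\bigotimes_je_0$. Set
$$
\phi=e_0-\delta e_*,\qquad\psi=e_0+\delta^{-1}e_*.
$$
Let $\xi_j=\psi\phi^T$ and $a_{j\nu}=e_\nu\phi^T$ act on the $j$th factor, and define
$$
\mathcal X=\frac1\pi\Big(\sum_jM_j\otimes\xi_j+\mathcal Z\Big),\qquad\mathcal Z=\sum_{j,\nu}A_{j\nu}\otimes a_{j\nu}.
$$
The vector $\phi$ is orthogonal to $\psi$ and to every $e_\nu$. Hence any two of the operators $\xi_j,a_{j\nu}$ with the same $j$ have product zero. The entries of $\mathcal X$ therefore commute, and we may define $[f]=\|f(\mathcal X)\Omega\|$.

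Since $\phi^Te_0=1$, the vector $f(\mathcal X)\Omega$ is a sum over distinct indices, exactly as in $\mathcal Lf$. By independence, the maps $e_0\mapsto1$, $e_*\mapsto0$, $e_\nu\mapsto\zeta_{j\nu}$ combine into a contraction $\mathcal K\to L_2$. It sends $f(\mathcal X)\Omega$ to $\mathcal Lf$, which proves (3.1).

*The noise.* Call the number of factors different from $e_0$ the *level* of a basis tensor. The vector $h=g(\mathcal X)\Omega$ is supported on levels below $J$. Put $B_{j\nu}=BA_{j\nu}$ and $h_{j\nu}=a_{j\nu}^*h$. Operators on different factors commute, and $a_{j\nu}^*a_{j\nu'}=\mathbf 1_{\nu=\nu'}\phi\phi^T$. Consequently,
$$
\|B\mathcal Zh\|^2\le\|\phi\|^2\langle h,\mathcal S(B^*B)h\rangle+\sum_{j\ne j'}\sum_{\nu,\nu'}\langle B_{j\nu}h_{j'\nu'},B_{j'\nu'}h_{j\nu}\rangle.
$$
Write the last sum as the unrestricted sum minus its blocks $j=j'$. Apply Lemma 2.1 to each, with $\omega=\sqrt q\,v\|B\|$. Since $\sum\|h_{j\nu}\|^2\le\|\phi\|^2J\|h\|^2$ and $\|\phi\|^2=1+\delta^2$, we obtain
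$$
\|B\mathcal Zh\|\le(1+\delta)[g]_{\mathcal S(B^*B)}+2v\sqrt{qJ}\,\|B\|\,[g].
$$

*The means.* For any vectors $h_j$, condition (1.1) gives $\|\sum_jM_jh_j\|\le v(\sum_j\|h_j\|^2)^{1/2}$. On each factor,
$$
\xi_j-I=\delta^{-1}e_*e_0^T+O_j,\qquad O_je_0=0,\quad\|O_j\|\le3.
$$
The operators $O_j$ thus contribute at most $3v\sqrt J\|h\|$. In the same way, $\sum_jM_j\otimes(e_0e_*^T)_j$ has norm at most $v\sqrt J$ on levels up to $J$. Its adjoint has the same bound on levels below $J$. Therefore
$$
\Big\|\sum_jM_j\otimes(\xi_j-I)\,h\Big\|\le4\delta^{-1}v\sqrt J\,\|h\|.
$$
Adding the noise bound and (3.3) gives (3.2). ∎

### 3.2. From second moments to exponential confidence

The statistic $\mathcal LF$ may itself be heavy-tailed. However, Markov's inequality applied to an $\ell$th tensor power has a failure probability exponentially small in $\ell$. We now extract an estimate of $F$ from such a power.

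Fix $\varepsilon\in(0,1/2]$ and $\ell\ge1$. Let $L$ be a linear functional with $L1=1$, and let $F$ be a vector polynomial. Put $T_i=L((1,F)^{\otimes i})$. Choose an integer $i\in(\varepsilon\ell,\ell]$ minimizing $\|T_i\|/\|T_{i-1}\|$, and define $\widehat y(F)$ by
$$
(1,\widehat y(F))=\frac{\langle T_{i-1},T_i\rangle}{\|T_{i-1}\|^2}. \tag{3.4}
$$
The inner product contracts the first $i-1$ factors. The first coordinate is indeed $1$, because fixing the last index of $T_i$ at the constant coordinate gives $T_{i-1}$. For the same reason, $\|T_i\|\ge1$.

**Lemma 3.2.** *Put $\theta=\exp(23/\varepsilon^3)$. Let $P$ be a matrix and $c$ a vector, both of norm at most one, and set $\Phi=(1,F,\theta(PF-c))$. If $\|L(\Phi^{\otimes\ell})\|^2\le\beta^\ell$ for some $\beta\in[1,4]$, then*
$$
1+\|\widehat y(F)\|^2\le\beta^{1/(1-\varepsilon)},\qquad\|P\widehat y(F)-c\|\le\varepsilon.
$$

The estimator (3.4) uses neither $P$ nor $c$.

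*Proof.* We have $\|T_\ell\|^2\le\beta^\ell$, and $i$ minimizes over at least $(1-\varepsilon)\ell$ consecutive ratios. Hence
$$
\|T_i\|^2/\|T_{i-1}\|^2\le\beta^{1/(1-\varepsilon)}\le16.
$$
The first claim follows from the Cauchy–Schwarz inequality.

Put $E=(-c,P)$, $Q=I+\theta^2E^*E$ and $T=T_i/\|T_i\|$. Then
$$
\langle T,Q^{\otimes i}T\rangle\le\|L(\Phi^{\otimes i})\|^2\le4^\ell.
$$
As $\|E\|^2\le2$, concavity of the logarithm gives $\log Q\succeq(\log\theta)E^*E$. Apply Jensen's inequality to the spectral measure of $Q^{\otimes i}$ at $T$. Since $T$ is a symmetric tensor,
$$
\ell\log4\ge\langle T,\log(Q^{\otimes i})T\rangle\ge i(\log\theta)\|(I\otimes E)T\|^2.
$$
It follows that
$$
\|P\widehat y(F)-c\|^2\le16\|(I\otimes E)T\|^2\le\frac{16\log4}{\varepsilon\log\theta}\le\varepsilon^2.\qquad∎
$$

### 3.3. Optimality

**The constant in front of $\sigma$ cannot be reduced.** Let $Y_j=M/n+W_j/\sqrt n$, where the $W_j$ are independent matrices from the Gaussian orthogonal ensemble with $\mathbb EW_j^2=I$. Take $M=e_1\mu^T+\mu e_1^T$, where $\mu$ is centered Gaussian on $e_1^\perp$ with covariance $a^2I/(d+1)$. For $n\ge2a^2(d+1)$, condition (1.1) holds with $\sigma=1$ and $v^2=2/(d+1)$, with prior probability tending to one as $d\to\infty$.

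The posterior law of $\mu$ is Gaussian with covariance $\frac{a^2}{1+a^2}I/(d+1)$. By Anderson's inequality and the law of large numbers, every estimator satisfies
$$
\|\widehat M-M\|\ge\|(\widehat M-M)e_1\|\ge\frac a{\sqrt{1+a^2}}-o(1)
$$
with probability tending to one. Here $a$ can be arbitrarily large.

**The overlap $1-\sigma^2/\lambda^2$ cannot be increased.** For $Y=\lambda uu^T+W_1$ and $u\sim N(0,I/d)$, the formula of Lelarge and Miolane [17] gives $\mathbb E\|\mathbb E[uu^T\mid Y]\|_{\rm F}^2\to(1-\lambda^{-2})_+^2$. Hence $\limsup\mathbb E\langle\widehat u,u\rangle^2\le(1-\lambda^{-2})_+$ for every unit-vector estimator.

**The remainder.** Diagonal Gaussian noise has $v=\sigma$. With a mean having one nonzero entry, the classical normal means lower bounds give an error of order $v\sqrt{t+\log d}$. Our remainder is therefore of optimal order for fixed $t$. We do not know whether $t\log d$ can be replaced by $t+\log d$.

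## 4. Examples

### 4.1. Principal components under four moments

Let $\xi_1,\dots,\xi_n$ be i.i.d. centered vectors with covariance $\Sigma=I+\lambda uu^T$, where $\|u\|=1$. Assume that $\operatorname{Var}(\xi_1^TA\xi_1)\le\kappa\|A\|_{\rm F}^2$ for all $A$. The coordinates may be dependent. Fix $\lambda$ and $\kappa$, and let $d\to\infty$ with $d/n\to\gamma>0$.

**Corollary 4.1.** *If $\lambda>\sqrt\gamma$, $d$ is large and $t\le c_0d/\log d$, then, with probability at least $1-e^{-t}$,*
$$
\langle\widehat u,u\rangle^2\ge\frac{1-\gamma/\lambda^2}{1+\gamma/\lambda}-\varepsilon.
$$
*Here $c_0$ depends on $\lambda,\kappa,\gamma,\varepsilon$.*

This is the overlap of ordinary principal component analysis for Gaussian data [22].

*Proof.* Take $Y_j=(\xi_j\xi_j^T-I)/n$, so that $M_\circ=0$ and $v^2=\max(\kappa,\lambda^2)/n$. For symmetric $Q$ and unit $w$, the covariance of $\xi_1^TQ\xi_1$ and $\langle w,\xi_1\rangle^2$ is at most $\kappa\sqrt d\|Q\|$ in modulus. Thus
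$$
\mathcal S(Q)=n^{-1}\operatorname{tr}(Q\Sigma)\Sigma+o(1)\|Q\|.
$$
Fix $\varrho\in(\sqrt\gamma,\lambda)$. For large $d$ and all $|z|\ge\varrho$, the matrix $\overline Q=(1+\varepsilon)\big(I+\frac\gamma{|z|^2-\gamma}\Sigma\big)$ satisfies $I+\mathcal T_z(\overline Q)\preceq\overline Q$. Hence $Q_z\preceq\overline Q$, and Theorem 3.2 applies. ∎

### 4.2. A single matrix with independent entries

Suppose we observe $\lambda uu^T+W$, where $\|u\|=1$ and $1<\lambda\le K$. The symmetric matrix $W$ has independent centered entries on and above the diagonal, with
$$
\max_a\sum_b\mathbb EW_{ab}^2\le1,\qquad\max_{a,b}\mathbb EW_{ab}^2\le\omega.
$$
With one summand per entry, (1.1) holds for $\sigma=1$ and $v^2=\max(2\omega,\lambda^2\|u\|_\infty^2)$. If $(\omega+\|u\|_\infty^2)\,t\log d\le c_0(K,\varepsilon)$, Corollary 3.1 gives
$$
\langle\widehat u,u\rangle^2\ge1-\lambda^{-2}-\varepsilon
$$
with probability at least $1-e^{-t}$.

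The case $\omega=1/d$ gives the optimal correlation asked for in [14]. The result also allows arbitrary variance patterns. Applied to the centered adjacency matrix of the balanced two-community block model, it recovers the Kesten–Stigum threshold of [19, 21].

### 4.3. Matrix completion

As in [20], observe $n$ entries of $A_0\in\mathbb R^{d_1\times d_2}$, sampled uniformly with replacement, with independent centered noise. Let $A_0$ have rank $r$, and let $a^2$ bound the sum of the noise variance and $\max_{k,l}(A_0)_{kl}^2$.

Place the $j$th observation in an otherwise zero matrix $D_j$, and put
$$
Y_j=\frac{d_1d_2}n\begin{pmatrix}0&D_j\\D_j^T&0\end{pmatrix}.
$$
The mean $M$ has rank $2r$, and (1.1) holds with $\sigma^2=a^2d_1d_2\max(d_1,d_2)/n$ and $v^2=2a^2d_1d_2/n$. For every $n$, the off-diagonal block of $\widehat M$ therefore satisfies
$$
\|\widehat A-A_0\|\le a\sqrt{\frac{d_1d_2}n}\Big((1+\varepsilon)\sqrt{\max(d_1,d_2)}+C\sqrt{t\log(d_1+d_2)}\Big)
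$$
with probability at least $1-e^{-t}$.

## 5. A short list of approximate eigenvectors

Assumption 1 holds throughout this section. Let $O=\{a:|\lambda_a|\ge\varrho+1/K\}$, and regard $\mathbb R^O$ as a subspace of $\mathbb R^r$. Take independent copies $Z^{(1)},Z^{(2)},\dots$ of $Z$, and for $a,b\in O$ define
$$
V_{0,a}=u_a,\qquad V_{i,a}=G_{\lambda_a}Z^{(i)}V_{i-1,a},\qquad\mathcal G_{ab}=\sum_{i\ge0}\mathbb E\langle V_{i,a},V_{i,b}\rangle. \tag{5.1}
$$
Then $\mathcal G_{aa}=\langle u_a,Q_{\lambda_a}u_a\rangle$ and $I\preceq\mathcal G\preceq K^2I$.

**Theorem 5.1.** *For $\varepsilon\in(0,1)$ there are $\delta,c_0,C>0$, depending only on $K,\varepsilon$, such that the following holds if $v^2t\log d\le c_0$. From a $(1-\delta)$-subsample, one can compute in time $nd^{Ct}$ a list of at most $e^{Ct}$ vectors in the unit ball. With probability at least $1-e^{-t}$, for every $c\in\mathbb R^O$ with $c^T\mathcal Gc\le1$, the list contains a vector $y$ with $\|U^Ty-c\|\le\varepsilon$.*

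The list will always contain $0$, so we may assume $O\ne\emptyset$.

### 5.1. The spectral filter

In this subsection, $C$ depends only on $K$, and $\delta$ is sufficiently small in terms of $K$.

Put $\gamma=1/(12K^2)$. For every multiple $\tau\in(0,K]$ of $\gamma$, Appendix A.1 constructs a real polynomial $p_\tau$ of degree at most $C\log(d/\delta)$ such that
$$
\begin{aligned}
|p_\tau(z)|&\le\delta/d&&\text{if }|z|\le\tau,\\
|p_\tau(z)-1|&\le\delta/d&&\text{if }|z-\lambda|\le\gamma'\text{ for some real }\lambda\text{ with }\tau+2\gamma\le|\lambda|\le K.
\end{aligned} \tag{5.2}
$$
Here $\gamma'\in(0,\gamma]$ depends only on $K$.

There are at most $K$ numbers $|\lambda_a|$. Hence, for some $\tau$, the interval $[\tau-2\gamma,\tau+2\gamma]$ lies in $[\varrho,\varrho+1/K]$ and contains none of them. Write $p=p_\tau$ for this choice.

**Lemma 5.1.** *Let $k=\lceil C_1\log(d/\delta)\rceil$ with $C_1=C_1(K)$ large. Suppose $J>k$ and $v\sqrt J\le\delta^2$, and use the seminorm of Lemma 3.1 with $\pi=1-\delta$. For $c\in\mathbb R^O$ with $\|c\|\le1$ and scalar $g$ of degree less than $J-k$,*
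$$
\begin{aligned}
[p(x)Uc\,g]^2&\le(c^T\mathcal Gc+C\delta)[g]^2,\\
[(U^Tp(x)Uc-c)\,g]&\le C\delta[g],\\
[\operatorname{vec}(p(x))\,g]&\le C[g].
\end{aligned}
$$

*Proof.* Suppose the entries of a matrix $F$ are homogeneous of degree $i$ in $X$. Let $\|F\|_\star$ be the least constant such that $[Ff]\le\|F\|_\star[f]$ for all vector polynomials $f$ of degree at most $J-i$. Set $\|F\|_\star=0$ if $i>J$. For a formal power series in $X$, sum this quantity over the homogeneous components.

This seminorm is submultiplicative for both matrix and tensor products. It satisfies $\|\operatorname{vec}F\|_\star\le\sqrt d\|F\|_\star$ when $F$ has $d$ columns. For polynomials, $[Ff]\le\|F\|_\star[f]$ whenever $\deg F+\deg f\le J$.

By (2.1) and (3.2), for $q\le K$ and $\deg f<J$,
$$
[BXf]\le[f]_{\mathcal S(B^*B)}+C\delta\|B\|[f],\qquad\|w^*X\|_\star\le C\delta\|w\|. \tag{5.3}
$$

*Step 1: the resolvent without outliers.* Let $|z|\ge\varrho$. Then $\|G_z\|\le K$ and $\mathcal T_z(Q_z)=Q_z-I\preceq(1-1/K)Q_z$. Taking $B=Q_z^{1/2}G_z$ in (5.3) gives $[G_zXf]_{Q_z}\le(1-\frac1{4K})[f]_{Q_z}$. Thus
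$$
\|(G_zX)^i\|_\star\le\sqrt K\Big(1-\frac1{4K}\Big)^i. \tag{5.4}
$$
The series $R_\circ=(z-M_\circ-X)^{-1}=\sum_i(G_zX)^iG_z$ therefore has $\|R_\circ\|_\star\le C$. Since $U^TG_z=U^T/z$, we also have
$$
\|U^TR_\circ-U^T/z\|_\star=\|z^{-1}U^TXR_\circ\|_\star\le C\delta. \tag{5.5}
$$

*Step 2: the outliers.* Let $\Gamma_0$ be the circle $|z|=\tau$. Let $\Gamma_1$ bound the union of the discs of radius $\gamma'$ around those $\lambda_a$ with $|\lambda_a|>\tau$. Both contours lie in $\{|z|\ge\varrho\}$ and stay at distance at least $\gamma'$ from every $\lambda_a$.

Put $N_0=z\Lambda(z-\Lambda)^{-1}$ and $D=U^TR_\circ U-I/z$. The Woodbury identity gives
$$
(z-x)^{-1}=R_\circ+R_\circ UNU^TR_\circ,\qquad N=N_0(I-DN_0)^{-1}.
$$
On the contours, $\|N_0\|\le C$ and $\|D\|_\star\le C\delta$. Hence $\|N-N_0\|_\star\le C\delta$ and $\|(z-x)^{-1}\|_\star\le C$.

The contours enclose the spectrum of $M$. Cauchy's formula for $p(x)$ therefore holds for small numerical $X$, and so it holds for each homogeneous component. The components of $R_\circ$ are holomorphic inside $\Gamma_1$. By (5.2),
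$$
\Big\|p(x)-\frac1{2\pi\mathrm i}\oint_{\Gamma_1}R_\circ UNU^TR_\circ\,dz\Big\|_\star\le\frac{C\delta}d. \tag{5.6}
$$
Since $R_\circ^T=R_\circ$, the vectorized integrand is $\sum_{a,b}N_{ab}\,R_\circ u_a\otimes R_\circ u_b$. Its $\star$-norm is at most $C$, which proves the third claim.

For $a\in O$, put $y_a=\lambda_aR_\circ(\lambda_a)u_a=\sum_i(G_{\lambda_a}X)^iu_a$. Multiply (5.6) by $u_a$, replace $NU^TR_\circ u_a$ by $N_0e_a/z$, and take the residue at $\lambda_a$. This gives
$$
\|p(x)u_a-y_a\|_\star\le C\delta. \tag{5.7}
$$
By (5.5), $\|U^Ty_a-e_a\|_\star\le C\delta$. The second claim follows.

*Step 3: the exact constant.* Work in $\mathbb C^O\otimes\mathbb C^d$. Put $\mathbf u=(c_au_a)_{a\in O}$ and $\mathbf G=\operatorname{diag}(G_{\lambda_a})$, and let $\mathbf E$ be the map that adds the blocks. Define
$$
\mathbf T(Q)=\mathcal S(\mathbf GQ\mathbf G),\qquad\mathbf Q=\sum_{i\ge0}\mathbf T^i(\mathbf E^T\mathbf E),\qquad\mathbf y_k=\sum_{i=0}^k(\mathbf GX)^i\mathbf u.
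$$
Since $\mathbf E^T\mathbf E\preceq KI$, we have $\|\mathbf Q\|\le K^2$. Moreover, $\mathbf Q-\mathbf T(\mathbf Q)=\mathbf E^T\mathbf E$ and $\mathbf u^T\mathbf Q\mathbf u=c^T\mathcal Gc$.

Expand the square of $\mathbf y_{k+1}=\mathbf u+\mathbf GX\mathbf y_k$. In the cross term, $X$ is preceded by the constant row $\mathbf u^T\mathbf Q\mathbf G$, so the second bound in (5.3) applies. Using the first bound for the remaining term gives
$$
[\mathbf y_{k+1}g]_{\mathbf Q}^2\le(c^T\mathcal Gc+C\delta)[g]^2+[\mathbf y_kg]_{\mathbf T(\mathbf Q)}^2.
$$
By (5.4), the left side differs from $[\mathbf y_kg]_{\mathbf Q}^2$ by at most $C\delta[g]^2$. Subtracting the last term yields
$$
[\mathbf E\mathbf y_kg]^2\le(c^T\mathcal Gc+C\delta)[g]^2.
$$
By (5.4) and (5.7), $p(x)Uc-\mathbf E\mathbf y_k$ is a polynomial of degree at most $k$ with $\star$-norm at most $C\delta$. This proves the first claim. ∎

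### 5.2. Proof of Theorem 5.1

It suffices to take $\varepsilon\le1/2$ and obtain accuracy $O(\varepsilon)$ with an absolute implied constant. Let $\theta$ be as in Lemma 3.2, and choose $\delta$ small in terms of $K,\varepsilon$. With $C_2=C_2(K,\varepsilon)$ large, set
$$
\ell=\lceil C_2t\rceil,\qquad J=(k+1)\ell,\qquad s=\delta/\sqrt\ell.
$$
For small $c_0$ we have $v\sqrt J\le\delta^2$. Condition on a set of retained indices for which Lemma 3.1 holds.

*The list.* Let $\zeta$ be a standard complex Gaussian vector in $\mathbb C^d$. Draw $\lceil4te^{2/s^2}\rceil$ independent copies $w$ of $s\zeta$. For every copy and every $\tau$, compute $\widehat y(p_\tau(x)w)$ by (3.4), with $L=\mathcal L$. Take its real part and project it onto the unit ball. These vectors, together with $0$, form the list.

*A favorable starting point.* Fix $c$ with $c^T\mathcal Gc\le1$, and put
$$
\Phi_w=\big(1,\ p(x)w,\ \theta(U^Tp(x)w-c)\big).
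$$
First take $w=Uc+s\zeta$. Then $\Phi_w=\Phi_{Uc}+s\Psi\zeta$, where $\Psi$ stacks the blocks $0$, $p(x)$ and $\theta U^Tp(x)$. By Lemma 5.1, tensoring with $\Phi_{Uc}$ multiplies the seminorm by at most $(2+C\delta+C\theta^2\delta^2)^{1/2}$. Tensoring with $\operatorname{vec}\Psi$ multiplies it by at most $C\theta$.

Wick's formula gives $\mathbb E\,\zeta^{\otimes i}(\zeta^{\otimes i})^*\preceq i!\,I\preceq\ell^iI$ for $i\le\ell$. Expand the tensor power and apply Minkowski's inequality:
$$
\mathbb E_\zeta[\Phi_w^{\otimes\ell}]^2\le\Big(\sqrt{2+C\delta+C\theta^2\delta^2}+C\theta\delta\Big)^{2\ell}\le(2+\varepsilon)^\ell.
$$
By (3.1),
$$
\mathbb E\|L(\Phi_w^{\otimes\ell})\|^2\le(2+\varepsilon)^\ell+1. \tag{5.8}
$$
The extra $1$ leaves room for the fast approximation of $\mathcal L$ in Appendix A.2.

Call $w$ *good* if $\|L(\Phi_w^{\otimes\ell})\|^2\le(2+2\varepsilon)^\ell$. Apply Markov's inequality twice. For large $C_2$, with probability at least $1-e^{-t}$ over $L$, the good set has measure at least $1/2$ under the law of $Uc+s\zeta$.

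*Removing the unknown shift.* The density of $Uc+s\zeta$ relative to the law of $s\zeta$ has second moment $e^{2\|c\|^2/s^2}$. By Cauchy–Schwarz, the good set then has measure at least $\frac14e^{-2/s^2}$ under the law of $s\zeta$. One of our draws is therefore good, except with probability $e^{-t}$.

For that draw, Lemma 3.2 gives $\|\widehat y\|\le1+O(\varepsilon)$ and $\|U^T\widehat y-c\|\le\varepsilon$. The corresponding list vector has accuracy $O(\varepsilon)$. A union bound over an $\varepsilon$-net of the ellipsoid $\{c^T\mathcal Gc\le1\}$ completes the proof. ∎

### 5.3. Selection and proof of Theorem 3.2

**Lemma 5.2.** *Fix $\delta,\varepsilon>0$ and a real polynomial $f$. Consider at most $e^t$ fixed pairs $(w,S)$ with $\|w\|\le1$, $S$ symmetric and $\|S\|\le2K$. Suppose $v^2t\log d\le c_0(K,\delta,\varepsilon,f)$. From a $\delta$-subsample, one can estimate all the numbers $w^Tf(M-S)w$ to within $\varepsilon$, with probability at least $1-e^{-t}$, in time $nd^{Ct}$.*

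*Proof.* Rescale $f$ and $\varepsilon$ so that all these numbers lie in $[-1,1]$ and $\varepsilon\le1/2$. Put $F(x)=w^Tf(x-S)w$, $\ell=\lceil Ct\rceil$ and $J=\ell(1+\deg f)+\lceil\log2d\rceil$.

Lemma 3.1 gives $\|X\|_\star\le C$, and $\|y^TX\|_\star\le Cv\sqrt J\|y\|$ for every constant vector $y$. Each term in the expansion of $F-F(M)$ starts with a factor $y^TX$. Hence $\|F-F(M)\|_\star\le Cv\sqrt J\le1/(10\theta)$.

For $\Phi=(1,F,\theta(F-F(M)))$, it follows that
$$
\mathbb E\|L(\Phi^{\otimes\ell})\|^2\le3^\ell+1. \tag{5.9}
$$
Apply Markov's inequality and Lemma 3.2 with $\beta=4$. Then $|\widehat y(F)-F(M)|\le\varepsilon$ except with probability $2(3/4)^\ell$. Take a union bound over the pairs. ∎

The indices not used in Theorem 5.1 form a $\delta$-subsample. Given the split, it is independent of the list. Lemma 5.2 therefore applies to pairs built from the list.

*Proof of Theorem 3.2.* Taking $c=e_1/\sqrt{\mathcal G_{11}}$ shows that the list contains a vector $y$ with $\langle y,u_1\rangle^2\ge1/\mathcal G_{11}-2\varepsilon$. Put $f(z)=(z+K)^m$, where $(1-\frac1{2K^2})^m\le\varepsilon$. Then $f(\lambda_1)\ge1$, and every $y$ in the unit ball satisfies
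$$
\big|y^Tf(M)y/f(\lambda_1)-\langle y,u_1\rangle^2\big|\le\varepsilon.
$$
Select the list vector with the largest estimated value of $y^Tf(M)y$, and normalize it (take any unit vector if it is zero). Its squared overlap with $u_1$ is at least $1/\mathcal G_{11}-6\varepsilon$. Replace $\varepsilon$ by $\varepsilon/6$. ∎

## 6. From eigenvectors to the operator norm

We may assume $\varepsilon\le1/2$. It suffices to prove each bound with $O(\varepsilon)$ in place of $\varepsilon$, the implied constant being absolute.

### 6.1. Means of bounded norm

**Proposition 6.1.** *Suppose $\|M\|\le K$, $s_{r+1}(M)+\sigma\le1$ and $v^2t\log d\le c_0(K,r,\varepsilon)$. One can compute in time $nd^{Ct}$ an estimator with $\|\widehat M-M\|\le1+\varepsilon$ with probability at least $1-e^{-t}$.*

*Proof.* Put $b=s_{r+1}(M)$ and increase $\sigma$ to $1-b$. Let $\Lambda$ contain the $r$ eigenvalues of largest modulus. For $|z|\ge\varrho:=1+\varepsilon$, we have $\|\mathcal T_z^i(I)\|\le(1+\varepsilon)^{-2i}$. Thus Assumption 1 holds once $K$ is increased to at least $\max(r,1+1/\varepsilon)$. For $a\notin O$, we have $|\lambda_a|\le1+2\varepsilon$.

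*Step 1: the Gram matrix.* Let $\Lambda_O$ be the restriction of $\Lambda$ to $O$, and put $H=\mathcal G-I$. The matrices $V_i$ with the columns (5.1) satisfy $V_i\Lambda_O=M_\circ V_i+Z^{(i)}V_{i-1}$ for $i\ge1$. The triangle inequality in $\bigoplus_{i\ge1}L_2$ gives
$$
\|H^{1/2}\Lambda_Oc\|\le b\|H^{1/2}c\|+\sigma\|\mathcal G^{1/2}c\|.
$$
Square this and use convexity, with $b+\sigma=1$, to get $\Lambda_OH\Lambda_O\preceq H+\sigma I$. Iteration yields
$$
H\preceq\sigma(\Lambda_O^2-I)^{-1}. \tag{6.1}
$$

*Step 2: a good subspace.* Let $\eta$ be small in terms of $K,\varepsilon$. Apply Theorem 5.1 with accuracy $\eta/2$, and choose one list vector for each point of an $\eta/2$-net of the ellipsoid. At most $D=D(r,\eta)$ vectors are chosen. Let $W$ be their span.

Take a unit vector $w\perp W$. Write $w=U\alpha+U\alpha'+w_\circ$, where $\alpha$ is supported on $O$, $\alpha'$ is supported outside $O$, and $U^Tw_\circ=0$.

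If $c^T\mathcal Gc=1$, some $y\in W$ has $\|y\|\le1$ and $\|U^Ty-c\|\le\eta$. Its component orthogonal to $U$ has squared norm at most $1-\|c\|^2+2\eta=c^THc+2\eta$. Since $\langle w,y\rangle=0$,
$$
\langle\alpha,c\rangle\le\|w_\circ\|\sqrt{c^THc}+3\sqrt\eta.
$$
Put $A=\alpha^T(\Lambda_O^2-I)\alpha$. If $\alpha\ne0$, take $c$ to be a positive multiple of $(\Lambda_O^2-I)\alpha$. The multiplier is at least $K^{-3}$. By (6.1),
$$
A\le\|w_\circ\|\sqrt{\sigma A}+3K^3\sqrt\eta,\qquad\text{so}\qquad A\le\sigma\|w_\circ\|^2+6K^3\sqrt\eta.
$$
The last bound is also true if $\alpha=0$. Using $b^2+\sigma\le1$, we conclude that
$$
\|Mw\|^2\le\|\alpha\|^2+A+(1+2\varepsilon)^2\|\alpha'\|^2+b^2\|w_\circ\|^2\le(1+3\varepsilon)^2.
$$
By Fact 2.2, some symmetric $S$ with range in $W$ has $\|M-S\|\le1+3\varepsilon$ and $\|S\|\le2K$.

*Step 3: selection.* For every span of at most $D$ list vectors, take an $\varepsilon$-net of the symmetric matrices with range in that span and norm at most $2K$. This gives at most $e^{Ct}$ candidates. One of them, $S_*$, satisfies $\|M-S_*\|\le1+4\varepsilon$.

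Let $\mathcal W$ be the union of orthonormal bases of these spans, and put
$$
\varphi(S)=\max_{w\in\mathcal W}\big(w^T(M-S)^{2m}w\big)^{1/2m}\le\|M-S\|.
$$
Suppose a candidate has $\|M-S\|\ge\|M-S_*\|+\varepsilon$. Let $e$ be a unit eigenvector of $M-S$ attaining its norm. Then $|e^T(S-S_*)e|\ge\varepsilon$, so $\langle e,w\rangle^2\ge\varepsilon/(4KD)$ for some $w\in\mathcal W$. For a large constant $m$, this forces $\varphi(S)\ge\|M-S\|-\varepsilon$.

Lemma 5.2, with accuracy $\varepsilon^{2m}$, estimates every $\varphi(S)$ to within $\varepsilon$. The candidate with the smallest estimate has error at most $\|M-S_*\|+3\varepsilon$. ∎

### 6.2. Means of arbitrary norm

**Lemma 6.1.** *Proposition 6.1 remains true if the condition $\|M\|\le K$ is replaced by knowledge of a symmetric $S$ with $\|M-S\|\le K$.*

*Proof.* Take $K'$ large in terms of $K,\varepsilon$. Obtain $S_0$ from $S$ by applying $\lambda\mapsto\operatorname{sign}(\lambda)(|\lambda|-K')_+$ to its eigenvalues. Then $\widetilde M=M-S_0$ has norm at most $K+K'$. With $b=s_{r+1}(M)$, we claim that $s_{r+1}(\widetilde M)\le b+2\varepsilon$.

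Use blocks corresponding to the range of $S_0$ and its orthogonal complement. The matrices $M$ and $\widetilde M$ differ only in the first diagonal block, and their off-diagonal block has norm at most $K$. For real $|z|\le2$, the first blocks of $M-z$ and $\widetilde M-z$ have the same inertia as the first block of $S$. Their inverses have norm at most $1/(K'-K-2)$. Both Schur complements are therefore within $\varepsilon$ of $M_{22}-z$.

Inertia is additive under Schur complementation. Hence $\widetilde M$ has no more eigenvalues above $b+2\varepsilon$ than $M$ has above $b$. The same holds on the negative side, which proves the claim.

Finally, $\|S_0\|\le\|M\|\le v\sqrt n$. Append $n$ deterministic summands $-S_0/n$ to the data. The new family has mean $\widetilde M$ and satisfies (1.1) with $\sigma$ and $\sqrt2v$. Apply Proposition 6.1 at scale $1+2\varepsilon$, and add $S_0$ to the result. ∎

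*Proof of Theorem 3.1.* Put $\Delta=b+\sigma+Cv\sqrt{t\log d}$ with $C$ large. Define
$$
\pi_0=1-\varepsilon,\qquad\pi_i=\varepsilon4^{-i}\quad(i\ge1),\qquad\Delta_i=2^i\Delta/\pi_i.
$$
Let $m\ge1$ be the first index with $\Delta_m\ge v\sqrt n$, so that $m=O(\log 2n)$.

Assign the indices independently to disjoint groups. Stage $0$ has one group, of probability $\pi_0$. Stage $i$, for $1\le i<m$, has $2i-1$ groups, each of probability $\pi_i$. These probabilities sum to less than one.

Let $M'$ denote the mean of the subsample formed by a group of stage $i$. By Fact 2.1, the bound $\|M'-M\|\le\varepsilon\Delta_i$ fails with probability at most $2d\exp(-\varepsilon^24^i\Delta^2/8v^2)$. For large $C$, these probabilities sum over all groups to at most $e^{-t}/2$.

Condition on a split for which none of the bounds fails. The groups are then independent, and each group of stage $i$ satisfies
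$$
s_{r+1}(M')+\sigma/\pi_i\le(1+\varepsilon)\Delta_i,\qquad(v/\pi_i)\sqrt{t\log d}\le\Delta_i/C.
$$
We run Lemma 6.1 with failure probability $\eta=e^{-t}/20$.

Start with $S_m=0$. For $i\ge1$, suppose that $\|S_{i+1}-M\|\le15\Delta_{i+1}=120\Delta_i$. Apply the lemma at scale $2\Delta_i$ to each group of stage $i$, starting from $S_{i+1}$. Each output is within $5\Delta_i$ of $M$, except with probability $\eta$.

With probability at least $1-(4\eta)^i$, at least $i$ outputs have this property. Choose as $S_i$ an output within $10\Delta_i$ of at least $i$ outputs. It is then within $10\Delta_i$ of an accurate output, so $\|S_i-M\|\le15\Delta_i$.

We arrive at $\|S_1-M\|\le120\Delta/\varepsilon$. A last application of the lemma, to stage $0$ at scale $(1+\varepsilon)\Delta_0$, gives error at most
$$
\big((1+\varepsilon)^2+\varepsilon\big)\Delta_0=(1+O(\varepsilon))\Delta.
$$
The total failure probability is below $e^{-t}$, and the lemma is called $O(\log^22n)$ times. ∎

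## Appendix A. Supplementary technical results

### A.1. Construction of the filter

Put
$$
h(z)=1-\big(1-(z/2K)^{2m}\big)^{m'},\qquad m'=\Big\lceil3\Big(\frac{2K}{\tau+2\gamma}\Big)^{2m}\Big\rceil.
$$
For $|z|\le\tau$, we have $|h(z)|\le\exp\big(4(\tau/(\tau+2\gamma))^{2m}\big)-1$. This is at most $1/8$ for large $m=m(K)$.

For real $\lambda$ with $\tau+2\gamma\le|\lambda|\le K$, we have $|1-h(\lambda)|\le e^{-3}$. By continuity, $|1-h|\le1/8$ within some distance $\gamma'\le\gamma$ of this set. There are finitely many $\tau$, so $\gamma'$ can be chosen to depend only on $K$.

For odd $N$, set
$$
p_\tau=\sum_{i>N/2}\binom Ni h^i(1-h)^{N-i}.
$$
Then $|p_\tau|\le(3/4)^N$ where $|h|\le1/8$, and $|1-p_\tau|\le(3/4)^N$ where $|1-h|\le1/8$. Taking $N$ of order $\log(d/\delta)$ gives (5.2). The absolute values of the coefficients of $p_\tau$ sum to at most $C^N$.

### A.2. Running time

The proofs use only that $L$ is linear, that $L1=1$, and that (5.8) and (5.9) hold. We construct a quickly computable $L$ with these properties. Here $Y_j$ denotes the rescaled subsample, for which (3.3) holds and $v^2J\le1$. Constants do not depend on $d,n,t$.

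For each $1\le i\le J$, choose a uniformly random coloring $\chi:\{1,\dots,n\}\to\{1,\dots,i\}$. For $f$ homogeneous of degree $i$ in $x$, put
$$
\widetilde Lf=\frac{i^i}{i!\,2^i}\sum_{\omega\in\{\pm1\}^i}\omega_1\cdots\omega_i\,f\Big(\sum_j\omega_{\chi(j)}Y_j\Big),
$$
and set $\widetilde L1=1$. The sum over signs keeps exactly the products in which each color occurs once. Therefore $\mathbb E_\chi\widetilde Lf=\mathcal Lf$. For the same reason, each evaluation of $f$ may be replaced by $\mathcal L_\omega f$, where $\mathcal L_\omega$ is formed from the matrices $\omega_{\chi(j)}Y_j$.

Call a vector polynomial $B_0xB_1x\cdots xB_i$ a *word* of weight $\prod_a\|B_a\|$, where each $x$ may act blockwise. Let $\operatorname{wt}(f)$ be the infimum of the total weight over representations of $f$ as a sum of words. This weight is submultiplicative under tensor products.

Fix $\omega$ and $\chi$, and put $M_\omega=\sum_j\omega_{\chi(j)}\mathbb EY_j$. Apply Lemma 3.1 to the signed family with $\pi=\delta=1$, one block at a time. It shows that each factor $x$ multiplies the seminorm by at most $\|M_\omega\|+C$.

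We have $\|\mathbb E_\chi M_\omega\|\le C$ by (3.3). Since $v^2J\le1$ and $J\ge\log2d$, Fact 2.1 gives $\mathbb E_\chi(\|M_\omega\|+C)^{2J}\le C^J$. Using $i^i/i!\le e^i$ and Minkowski's inequality, we get $\mathbb E\|\widetilde Lf\|^2\le C^J\operatorname{wt}(f)^2$.

Let $L$ be the average of $\widetilde L$ over $R$ independent sets of colorings. Then
$$
\mathbb E\|Lf\|^2\le[f]^2+R^{-1}C^J\operatorname{wt}(f)^2.
$$
In (5.9), the weight is at most $C^\ell$. In (5.8), $\operatorname{wt}(\Phi_w)\le C^k(2+s\|\zeta\|)$. Since $\mathbb E\|\zeta\|^{2\ell}\le(d+\ell)^\ell$, $s^2\le1/\ell$ and $k\ge\log d$, we have $\mathbb E_\zeta\operatorname{wt}(\Phi_w^{\otimes\ell})^2\le C^J$. A choice $R=e^{O(J)}$ thus makes the additional term at most $1$ in both cases.

The tensors in (3.4) have at most $(d+1)^\ell$ entries. Their homogeneous components can be evaluated by interpolation in a scalar multiple of $x$. Since $\ell=O(t)$ and $J=O(t\log d)$, each estimate (3.4) costs $nd^{O(t)}$ operations. Theorem 5.1 and Lemma 5.2 each use $e^{O(t)}$ such estimates, which gives the stated running times. ∎
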